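\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\occ}{\operatorname{occ}}
\newcommand{\opp}{\operatorname{opp}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\E}{\mathbb E}
\newcommand{\Aff}{\mathcal A}

\begin{document}

\title{Beyond Average Bit Flips: The Worst-Case Sensitivity of Context Tree Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recent sampling experiments find that the code length of context tree weighting (CTW) responds much less to a bit flip than Lempel--Ziv complexities do. Here, we determine how far this observation extends to all binary strings of length $n$, for standard CTW started from an all-zero past. The largest change that one flip can cause is $\Theta(D\log(2n/D^2))$ at context depth $D\le\sqrt n$. It is $\Theta(\sqrt n)$ at every greater depth, including infinite depth, so CTW has no one-bit catastrophe. For $D\ge\sqrt n$ and every $k$, the largest change under $k$ flips is $\Theta(\min\{k\sqrt n,\sqrt{kn\log n},n\})$. The upper bounds also cover insertions and deletions. For $D\ge\sqrt n$, we further construct strings on which all but an arbitrarily small fixed fraction of the single flips raise the CTW complexity by order $\sqrt n$. In contrast, a random flip raises the LZ76 complexity of any string by at most $2\log_2 n$ on average.
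\end{abstract}

\section{Introduction}

\IEEEPARstart{G}{iven} a compression algorithm, we ask how much its code length $K(x)$ can change when a few bits of a string $x\in\{0,1\}^n$ are flipped. Kolmogorov complexity changes by $O(\log n)$ per flip. A practical complexity measure can change by far more, because a flip may hide a pattern on which the algorithm relies.

Erturk \emph{et al.}~\cite{erturk} measured this effect under \emph{uniform complexity weighting} (UCW), in which all complexity levels count equally. For $n=200$ they report a mean single-bit sensitivity of $36$ for LZ78~\cite{lz78}, $7.8$ for LZ76~\cite{lz76}, and $4.1$ for context tree weighting (CTW)~\cite{ctw}. They attribute the fast convergence of their sampler on CTW to its low sensitivity, and apply the sampler to CTW of infinite depth. This raises the question of how much of the observed stability can be guaranteed for every string and every depth.

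For dictionary methods, such questions are well studied. Lagarde and Perifel~\cite{lagarde} proved that one extra bit can change the LZ78 code length by $\Omega(n)$, a phenomenon known as the one-bit catastrophe. Akagi \emph{et al.}~\cite{akagi} began a systematic study of the sensitivity of compressors. Blocki \emph{et al.}~\cite{blocki} showed that the worst case for LZ77 is $n^{2/3}$ up to logarithmic factors. The effect of $k$ edits on LZ77 is analyzed in~\cite{bathie,inenaga}, and the Burrows--Wheeler transform is treated in~\cite{giuliani}.

Less is known for statistical compressors. The closest result we know is due to Jansson \emph{et al.}~\cite{cram}. They use the fact that an edit alters only $D$ contexts of length $D$ to bound its effect on the empirical entropy of order $D$. The same observation gives the bound $O(D\log n)$ for CTW of depth $D$. This says nothing once $D$ reaches $n/\log n$. To our knowledge, neither a sublinear upper bound nor a polynomial lower bound has been published for unbounded depth.

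Here, we determine the worst case up to constant factors. The upper bounds rest on a trade-off: a flip has a long reach only when CTW uses long contexts, and a string of length $n$ can make only a limited number of long contexts worth using. Three families of examples show that this trade-off is sharp.

\subsection*{Original Contributions}

\begin{itemize}
\item We find the order of the worst-case single-bit sensitivity of CTW at every depth. It grows with $D$ until $D$ is of order $\sqrt n$, and then stays at $\Theta(\sqrt n)$ (Theorem~\ref{thm:one}).
\item For $D\ge\sqrt n$, we find the order of the worst case for every number $k$ of flips. It has three regimes, which meet at $k\approx\log n$ and $k\approx n/\log n$ (Theorem~\ref{thm:many}).
\item For $D\ge\sqrt n$, we show that averaging over the flipped position does not improve the order $\sqrt n$ (Theorem~\ref{thm:mean}). In terms of the mean increase on the worst string, CTW is therefore polynomially more sensitive than LZ76.
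\end{itemize}

\section{Complexity Measures}

Logarithms are to base $2$, and $n$ is always sufficiently large. Constants in $O$, $\Omega$ and $\Theta$ are absolute.

We use the CTW method of~\cite{ctw} with an all-zero past, so $x_i=0$ for $i\le0$. A word $s$ is a \emph{context} of position $i\ge1$ if $\cdots x_{i-2}x_{i-1}$ ends in $s$. The Krichevsky--Trofimov code length~\cite{kt} of $a$ zeros and $b$ ones is the symmetric function $f$ given by $f(0,0)=0$ and
\begin{equation}\label{eq:kt}
f(a+1,b)-f(a,b)=\log\frac{a+b+1}{a+1/2}.
\end{equation}
Let $f_s$ be the value of $f$ on the bits of $x$ that have context $s$. At depth $D$, CTW sets $Q_s=2^{-f_s}$ for $|s|=D$, and
\begin{equation}\label{eq:rec}
Q_s=\tfrac12\,2^{-f_s}+\tfrac12\,Q_{0s}Q_{1s},\qquad |s|<D.
\end{equation}
The value at the empty word is a probability $Q(x)$, and the CTW complexity is $K_D(x)=-\log Q(x)$. Infinite depth means the limit $D\to\infty$. We often write $K$ for $K_D$.

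Our object of study is the worst-case sensitivity
\begin{equation}
\Delta_D(n,k)=\max\,\bigl(K_D(x')-K_D(x)\bigr),
\end{equation}
where $x,x'\in\{0,1\}^n$ differ in at most $k$ positions. We write $x^{(j)}$ for $x$ with bit $j$ flipped. An \emph{edit} is a flip, an insertion or a deletion.

For comparison we use $K_{\rm LZ76}(x)=z(x)\log n$, as in~\cite{erturk}. Here $z(x)$ is the least number of factors into which $x$ can be cut so that each factor, without its last bit, also has an occurrence starting earlier. The greedy LZ76 parsing attains this minimum~\cite{lz76}.

\section{Methods}

\subsection{CTW as an Average over Trees}

Toss a fair coin for each word of length less than $D$. Such a word is \emph{internal} if it and all its suffixes show heads. A \emph{leaf} is a word that is not internal but whose proper suffixes all are. This defines a random tree $T$. Almost surely, each position has exactly one context that is a leaf, which we call its leaf.

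The \emph{loss} $\Lambda_T(x)$ is the sum, over all leaves, of $f$ applied to the bits that the leaf receives. We write $\Lambda_T(x;I)$ when only the positions in $I$ are counted. Expanding~\eqref{eq:rec} gives the usual mixture formula~\cite{ctw},
\begin{equation}\label{eq:mix}
Q(x)=\E\,2^{-\Lambda_T(x)},
\end{equation}
which also holds for $D=\infty$. Similarly, $Q_s$ is an average over subtrees rooted at $s$. A fixed tree of depth at most $D$ with $N$ internal nodes has probability at least $2^{-2N-1}$.

The \emph{posterior} $\mu_x$ is the law of $T$ reweighted by $2^{-\Lambda_T(x)}/Q(x)$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
K(x')-K(x)\le \E_{\mu_x}\bigl[\Lambda_T(x')-\Lambda_T(x)\bigr].
\end{equation}

\subsection{The Cost of Edits in a Fixed Tree}\label{sec:fixed}

Let $x'$ arise from $x$ by at most $k$ edits. Then $x'$ consists of a prefix shared with $x$, at most $k$ new bits, and at most $k$ further \emph{segments} copied from disjoint parts of $x$. The \emph{lead} of a position in a segment is the part of that segment before it.

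Fix $T$. Call a position of $x'$ \emph{affected} if it holds a new bit or its lead is internal, and let $\Aff$ be the set of affected positions. Every other position has the same bit and the same leaf as its original in $x$.

A position $i$ of $x$ is an \emph{opponent} of $t\in\Aff$ if its leaf in $x$ equals the leaf of $t$ in $x'$, but $x_i\ne x'_t$. If $t$ has lead $y$, then $y$ is a context of every opponent of $t$. For $G\subseteq\Aff$, let $\opp(G)$ be the number of positions that oppose some member of $G$. Finally, put
\[
H(a,b)=a\log\frac{a+b}{a}+b\log\frac{a+b}{b},
\]
with $H(a,b)=0$ when $ab=0$.

\begin{lemma}\label{lem:fixed}
For every tree $T$ and every partition of $\Aff$ into groups $G$,
\[
\Lambda_T(x')-\Lambda_T(x)\le 2|\Aff|+\sum_G H\bigl(\opp(G),|G|\bigr).
\]
\end{lemma}

The proof is in Appendix~\ref{app:basic}. Our upper bounds follow by grouping affected positions according to the length of their lead.

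\subsection{Forcing an Increase}

Each term of Lemma~\ref{lem:fixed} corresponds to a way of raising $K$. A flip can send bits to a leaf that predicts the opposite value. It can also send bits to leaves that $x$ never visits, and each such leaf costs at least $f(1,0)=1$. Since CTW averages over all trees, an example must also ensure that the trees which escape this cost compress $x$ poorly.

It suffices to construct examples of length at most $n$. Indeed, $Q(x0)+Q(x1)=Q(x)$, so for any $x,x'$ some bit $c$ satisfies $Q(xc)/Q(x)\ge Q(x'c)/Q(x')$. Hence $\Delta_D(n,k)$ is nondecreasing in $n$, as well as in $k$.

\section{Results}

\subsection{One Flip at Every Depth}

\begin{theorem}\label{thm:one}
Let $1\le D\le\infty$ and $d=\min\{D,\sqrt n\}$. Then
\[
\Delta_D(n,1)=\Theta\!\left(d\log\frac{2n}{d^2}\right).
\]
The upper bound also holds for the increase caused by one insertion or deletion in a string of length $n$.
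\end{theorem}

We prove the upper bound in Appendix~\ref{app:one}. The main step shows that the posterior expects only $O(\sqrt n)$ affected positions, however large $D$ is. For $D\le\sqrt n/20$, the lower bound comes from flipping a one in a repetition of $10^D$ (Appendix~\ref{app:shallow}). For greater depths it comes from Appendix~\ref{app:periodic}.

\subsection{Any Number of Flips}

\begin{theorem}\label{thm:many}
Let $\sqrt n\le D\le\infty$ and $1\le k\le n$. Then
\[
\Delta_D(n,k)=\Theta\!\left(\min\bigl\{k\sqrt n,\ \sqrt{kn\log n},\ n\bigr\}\right).
\]
The upper bound holds for every $D\ge1$, and for the increase caused by any $k$ edits of a string of length $n$.
\end{theorem}

Thus about $\log n$ flips can each do the maximal damage, after which the total grows as $\sqrt k$. At every depth, $o(n/\log n)$ flips change the compression ratio $K_D(x)/n$ by $o(1)$. For $D\ge\sqrt n$ this threshold is exact.

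The upper bound is proved in Appendix~\ref{app:many}. For $k\le\log^3n$, the matching examples consist of long periodic runs, and different flips interrupt the period at different phases (Appendix~\ref{app:periodic}). For larger $k$, we place keys that predict the lengths of later runs of zeros. To read a key, the tree must pass through a series of check digits, and we flip those digits (Appendix~\ref{app:keys}).

\subsection{Averaging over the Flipped Bit}

The sensitivity measured in~\cite{erturk} is a mean over flips. One might hope that only a few positions of any string are fragile, but this is false for CTW.

\begin{theorem}\label{thm:mean}
There is a constant $c>0$ with the following property. For every $\varepsilon\in(0,1)$, every $n\ge n_0(\varepsilon)$ and every $\sqrt n\le D\le\infty$, some $x\in\{0,1\}^n$ has $K_D(x)=O(\sqrt n\log n)$ and
\[
K_D(x^{(j)})-K_D(x)\ge c\,\varepsilon\sqrt n
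\]
for at least $(1-\varepsilon)n$ positions $j$.
\end{theorem}

The proof is in Appendix~\ref{app:periodic}. No such strings exist for LZ76, as we see by averaging the factor-splitting argument of~\cite{akagi,blocki}.

\begin{proposition}
For every $x\in\{0,1\}^n$,
\[
\frac1n\sum_{j=1}^n\max\bigl\{0,K_{\rm LZ76}(x^{(j)})-K_{\rm LZ76}(x)\bigr\}\le2\log n.
\]
\end{proposition}

\begin{proof}
Fix a source for each factor of $x$, and let $n_j$ be the number of positions copied directly from position $j$. Cutting after $j$ and after each of these positions gives a valid factorization of $x^{(j)}$. Hence $z(x^{(j)})\le z(x)+1+n_j$, and $\sum_jn_j\le n$.
\end{proof}

The strings of Theorem~\ref{thm:mean} are rare under the distribution $Q$ that CTW itself defines.

\begin{proposition}\label{prop:typical}
At every depth, if $x$ is drawn from $Q$, then $\max\{0,\max_j(K_D(x^{(j)})-K_D(x))\}$ has mean $O(\log^2n)$.
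\end{proposition}

\begin{proof}
In a tree of height $h$, a flip affects at most $1+\min\{h,n\}$ positions, and each costs $O(\log n)$ by~\eqref{eq:kt}. Apply~\eqref{eq:jensen}, and note that the average of $\mu_x$ over $x\sim Q$ is the prior. The prior probabilities $q_i=\Pr(h\ge i)$ satisfy $q_{i+1}\le q_i-q_i^2/2$, so $q_i\le2/(i+2)$. Therefore $\E\min\{h,n\}=O(\log n)$.
\end{proof}

\section{Discussion}

The stability of CTW observed in~\cite{erturk} survives in the worst case, but only in a limited form. At no depth can one edit add more than $O(\sqrt n)$ bits. For $D\ge\sqrt n$, no smaller bound holds for all strings, even after averaging over the flipped position. A statement that deep CTW has logarithmic sensitivity must therefore depend on how the strings are weighted.

The upper bound also has a use outside complexity estimation. Blocki \emph{et al.}~\cite{blocki} make the length of a compressed file differentially private by adding random padding in proportion to the worst-case sensitivity. For fixed privacy parameters, Theorem~\ref{thm:one} shows that $O(\sqrt n)$ bits of expected padding suffice for CTW of any depth.

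Our analysis has limitations. The constants are not optimized, so the theorems make no numerical prediction at $n=200$. We treat binary CTW with the standard weights and a zero past, and have not analyzed the different treatment of the past in~\cite{ctw98}. Proposition~\ref{prop:typical} concerns $Q$ rather than UCW, and we do not determine whether the UCW sensitivity of CTW stays bounded as $n$ grows.

\appendices

\section{Basic Estimates}\label{app:basic}

The function $H$ is symmetric, nondecreasing, concave and homogeneous of degree one. It is therefore superadditive as a function of the pair $(a,b)$, and subadditive in $b$ for fixed $a$. We use the standard bounds $2\min\{a,b\}\le H(a,b)\le2\sqrt{ab}$ and
\begin{equation}\label{eq:H}
b\log(1+a/b)\le H(a,b)\le b\log\bigl(e(1+a/b)\bigr).
\end{equation}
By~\eqref{eq:H} and symmetry, the terms of the following sum decay geometrically on both sides of $L=\sqrt{\beta/\alpha}$:
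\begin{equation}\label{eq:dyadic}
\sum_{L=1,2,4,\dots}H(\beta/L,\alpha L)=O\bigl(\sqrt{\alpha\beta}\bigr).
\end{equation}

For $a+b\ge1$,
\begin{equation}\label{eq:stirling}
0\le f(a,b)-H(a,b)-\tfrac12\log(a+b)\le1.
\end{equation}
The upper bound is Lemma~1 of~\cite{ctw}. For the lower bound, write $2^{-f(a,b)}=\Gamma(a+\frac12)\Gamma(b+\frac12)/(\pi(a+b)!)$ and use the Stirling bounds $\Gamma(a+\frac12)\le\sqrt{2\pi}(a/e)^a$ and $N!\ge\sqrt{2\pi N}(N/e)^N$. In particular, if several disjoint sets of positions each lie within a single leaf, the loss is at least the sum of $H$ over their bit counts.

Put $\varphi(N)=f(N,0)$. Its increments decrease, so it is subadditive. Since $H(a,b)\ge2$ when $ab>0$, \eqref{eq:stirling} gives
\begin{equation}\label{eq:phi}
\varphi(a+b)\le f(a,b)\le\varphi(a+b)+2H(a,b).
\end{equation}
Thus $N$ positions cost at least $\varphi(N)$, however they are divided among leaves.

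\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Since $f$ is increasing, it suffices to bound the cost of adding the affected bits of $x'$ to all the bits of $x$. Suppose a leaf has counts $(a_0,a_1)$ and receives $(u_0,u_1)$ more. By~\eqref{eq:kt}, the $i$th added zero costs at most $1+\log(1+a_1/i)$. After the zeros, the $i$th added one costs at most $1+\log(1+a_0/i)+\log(1+u_0/i)$. As $\log\binom{a+b}{b}\le H(a,b)\le a+b$, the total is at most
\[
2(u_0+u_1)+H(a_1,u_0)+H(a_0,u_1).
\]
Split $u_0$ and $u_1$ among the groups, using subadditivity in the second argument. For each group, sum over the pairs of a leaf and a bit value that it uses, and apply superadditivity.
\end{proof}

For $x\in\{0,1\}^n$, let $\occ(v)$ count the occurrences of $v$ in $0^nx$, and define
\[
E_L=\sum_{|v|=L}H\bigl(\occ(v0),\occ(v1)\bigr).
\]
Let $H_v$ be the value of $H$ on the bits of $x$ with context $v$. Then $\sum_{|v|=L}H_v\le E_L$ for $L\le n$. The next lemma is the familiar chain-rule bound on conditional entropy.

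\begin{lemma}\label{lem:entropy}
For $1\le L\le n$, we have $E_L=O(n\log n/L)$.
\end{lemma}

\begin{proof}
Let $F_i=\sum_{|v|=i}\occ(v)\log\occ(v)$. Then $E_i\le F_i-F_{i+1}$. Also $E_i$ is nonincreasing in $i$, by superadditivity. Hence $LE_L\le F_0=(2n+1)\log(2n+1)$.
\end{proof}

\section{Upper Bound for One Edit}\label{app:one}

After one edit there is at most one segment $Y$, and it is a suffix of $x$. The leads are the prefixes $y_r$ of $Y$, of lengths $r<|Y|$. We use the theorem of Fine and Wilf~\cite{finewilf}: a word of length at least $p+p'$ with periods $p$ and $p'$ has period $\gcd(p,p')$.

\subsection{Counting Opponents}

\begin{lemma}\label{lem:opp}
Let $1\le L<|Y|$. After discarding at most one position, the affected positions with lead length in $[L,2L)$ have $O(n/L)$ opponents in total.
\end{lemma}

\begin{proof}
Let $p$ be the least period of $y_L$, and let $r_0\ge L$ be the length of the longest prefix of $Y$ with period $p$. Discard the position with lead length $r_0$.

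Divide the occurrences of $y_L$ in $0^nx$ into clusters, starting a new cluster whenever consecutive occurrences start more than $L/2$ apart. There are $O(n/L)$ clusters. By Fine and Wilf, the distances within a cluster are multiples of $p$. The cluster therefore lies in one interval with period $p$. Let $i_0$ be the first position to its right at which that period fails, if there is one.

An opponent $i$ for lead length $r$ is the first mismatch between $Y$ and the text starting at $i-r$. An occurrence of $y_L$ starts at $i-r$; consider its cluster. If $r<r_0$, then $Y$ continues the period and $x_i$ does not, so $i=i_0$. If $r>r_0$, the text breaks the period where $Y$ does. Then $i-r=i_0-r_0$, and this starting point determines $i$. Each cluster thus gives at most two opponents.
\end{proof}

\subsection{Counting Affected Positions}

Let $v$ be a suffix of $s$. Classify the positions of $x$ with context $v$ by the length of the longest suffix of $s$ that is one of their contexts. If the classes have sizes $N_i$, put
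\[
\Gamma(v,s)=\sum_i\varphi(N_i)-\varphi\Bigl(\sum_iN_i\Bigr)\ge0.
\]

\begin{lemma}\label{lem:post}
We have
\[
\mu_x(s\text{ is internal})\le2^{-(|s|-|v|)+2H_v-\Gamma(v,s)}.
\]
\end{lemma}

\begin{proof}
We may assume $|s|<D$. Compare the contributions to~\eqref{eq:mix} of the events that $s$ is internal and that $v$ is a leaf. The coins and positions outside the subtree of $v$ give the same factor in both.

The first event needs $|s|-|v|+1$ further heads. It sends different classes to different leaves, so the loss in the subtree is at least $\sum_i\varphi(N_i)$. The second needs one tail, and by~\eqref{eq:phi} its loss is at most $\varphi(\sum_iN_i)+2H_v$. The ratio of the two contributions bounds the posterior probability.
\end{proof}

\begin{lemma}\label{lem:affected}
For one edit and every depth, $\E_{\mu_x}|\Aff|=O(\sqrt n)$.
\end{lemma}

\begin{proof}
Let $L$ be a power of two with $\sqrt n\le L\le n/4$. We show that the expected number of internal leads $y_r$ with $4L\le r<8L$ is $O(n/L)$. Summing over $L$ then proves the lemma, since only $O(\sqrt n)$ shorter leads remain.

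For such an $r$, let $v$ and $v'$ be the suffixes of $y_r$ of lengths $L$ and $2L$. Let $p$ be the least period of $v'$.

\emph{Case 1: $H_{v'}\le L/2$.} Lemma~\ref{lem:post} with the suffix $v'$ shows that $y_r$ is internal with probability at most $2^{-L}$.

\emph{Case 2: $H_{v'}>L/2$ and $p>n^{1/4}$.} By Lemma~\ref{lem:entropy} there are $O(n\log n/L^2)$ such words $v'$. Occurrences of $v'$ are at least $p$ apart, so each word arises for at most $6L/p$ values of $r$. This case covers $O(n/L)$ values of $r$.

\emph{Case 3: $H_{v'}>L/2$ and $p\le n^{1/4}$.} By Fine and Wilf, $v$ also has least period $p$. Call $i$ a \emph{break} of $v$ if it has context $v$ and $x_i\ne x_{i-p}$, and let $b(v)$ count these breaks. Define $b(v')$ in the same way. By~\eqref{eq:H},
\[
2H_v\le3b(v)\log n,\qquad b(v')\ge\frac{L}{2\log(en)}\ge n^{1/3}+1.
\]

We first bound $\Gamma(v,y_r)$ from below. At most one break of $v'$ has an all-zero past. For any other break $i$, the longest context of $i$ with period $p$ has a finite length $\rho\ge2L$, and it contains fewer than $p$ padding bits. Whenever $L\le\rho-qp<2L$ for an integer $q$, the position $i-qp$ lies in $x$ and belongs to the class of length $\rho-qp$. Different breaks give different positions, since $i$ is the next place where the period fails.

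Hence any $p$ consecutive classes in $[L,2L)$ together contain at least $n^{1/3}$ positions. Subadditivity of $\varphi$ and~\eqref{eq:stirling} give
\[
\Gamma(v,y_r)\ge\Bigl\lfloor\frac Lp\Bigr\rfloor\frac{\log n}6-\varphi(n)\ge\frac{L\log n}{7p}.
\]
If $b(v)\le L/(21p)$, Lemma~\ref{lem:post} now shows that $y_r$ is internal with probability at most $2^{-3L}$. Otherwise $v$ arises for at most $6L/p\le126\,b(v)$ values of $r$.

It remains to show that $\sum_vb(v)=O(n/L)$. Suppose $i<i'\le i+L/2$ are breaks of words of length $L$ with periods $p,p'\le n^{1/4}$. Applying the periods $p'$, $p$ and $p'$ in turn gives
\[
x_i=x_{i-p'}=x_{i-p'-p}=x_{i-p},
\]
which contradicts the break at $i$. Breaks are therefore more than $L/2$ apart, as required.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:one}]
Group the affected positions by lead length in $[L,2L)$, for $L=1,2,4,\dots$. The new bit, the position with empty lead, and the positions discarded in Lemma~\ref{lem:opp} form singleton groups. Each singleton contributes at most $H(n,1)=O(\log n)$. With $D'=\min\{D,n\}$, Lemma~\ref{lem:fixed} and~\eqref{eq:jensen} bound $K(x')-K(x)$ by
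\[
2\E_{\mu_x}|\Aff|+O\bigl(\log(2D')\log n\bigr)+\sum_{L<D'}H\bigl(O(n/L),L\bigr).
\]
This is $O(\sqrt n)$ by Lemma~\ref{lem:affected} and~\eqref{eq:dyadic}. If $D\le\sqrt n$, we instead use $|\Aff|\le D+1$ and~\eqref{eq:H}, which give $O(D\log(2n/D^2))$.
\end{proof}

\section{Upper Bound for Several Edits}\label{app:many}

We first restrict the mixture to trees that use short contexts. Call $T$ \emph{$d$-short} if the leaf of every position of $x$ has length at most $2d$.

\begin{lemma}\label{lem:prune}
For an integer $1\le d\le n/2$, the $d$-short trees contribute at least a fraction $2^{-O(n\log n/d)}$ of $Q(x)$.
\end{lemma}

\begin{proof}
Call a word \emph{visited} if it is a context of some position of $x$. Reveal the coins of visited words in order of length, skipping those with a proper suffix that is not internal. Every tail creates a leaf containing a position, so at most $n$ tails appear. The probability of at least $10n$ visited internal nodes is therefore at most $2^{H(n,9n)-10n}\le2^{-5n}$. The one-leaf tree shows that $Q(x)\ge2^{-3n}$. Thus the trees with fewer than $10n$ visited internal nodes contribute at least $Q(x)/2$.

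For such a tree, take the least $d'\in[d,2d)$ with at most $10n/d$ visited internal nodes of length $d'$, and turn their coins to tails. The new tree is $d$-short. By~\eqref{eq:phi}, its loss is larger by at most $2E_{d'}=O(n\log n/d)$.

There are at most $n$ visited words of each length, so the set of turned coins has at most $d(n+1)^{10n/d}$ possible values. Turning a fixed set of coins preserves the prior. Summing over these sets proves the lemma.
\end{proof}

Write $\bar c$ for the complement of a bit $c$. The next lemma is a counting form of the usual stopping-time proof of the maximal inequality.

\begin{lemma}\label{lem:minority}
At most $E_L$ positions $i$ of $x$ have a context $y$ with $L\le|y|\le n$ and $\occ(yx_i)\le\occ(y\bar x_i)$.
\end{lemma}

\begin{proof}
Fix $v$ of length $L$, and choose $c$ with $\occ(vc)\le\occ(v\bar c)$. At most $\occ(vc)$ of the positions in question have context $v$ and bit $c$. For each one with context $v$ and bit $\bar c$, choose the shortest admissible $y$. None of the chosen words is a proper suffix of another. These positions therefore number at most
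\[
\sum_y\occ(y\bar c)\le\sum_y\occ(yc)\le\occ(vc).
\]
Now use $2\occ(vc)\le H(\occ(v0),\occ(v1))$ and sum over $v$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:many}]
All strings involved have length at most $2n$. The bound $O(n)$ holds for $K(x')$ itself, and $O(k\sqrt n)$ follows by making one edit at a time. For the remaining bound we may assume $k\le n/\log n$. Set $d=\lceil\sqrt{n\log n/k}\,\rceil$ and fix a $d$-short tree, so that $|\Aff|=O(kd)$.

Let $G_0$ contain the new bits, the affected positions with empty lead, and the affected positions whose lead $y$ and bit $c$ satisfy $\occ(yc)\le\occ(y\bar c)$. Along a segment, $\occ(y)$ is positive and nonincreasing, and it at least halves at each position of the last kind. Hence $|G_0|=O(k\log n)$, and $H(n,|G_0|)=O(\sqrt{kn\log n})$.

For $L=1,2,4,\dots$, let $G_L$ contain the other affected positions with lead length in $[L,2L)$. Then $|G_L|\le kL$, and Lemma~\ref{lem:minority} gives $\opp(G_L)\le E_L$. Lemmas~\ref{lem:fixed} and~\ref{lem:entropy} and~\eqref{eq:dyadic} now give
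\[
\Lambda_T(x')\le\Lambda_T(x)+O\bigl(\sqrt{kn\log n}\bigr).
\]
Restrict the average~\eqref{eq:mix} for $x'$ to the $d$-short trees and apply Lemma~\ref{lem:prune}.
\end{proof}

\section{An Example for Small Depth}\label{app:shallow}

We prove the lower bound in Theorem~\ref{thm:one} for $D\le\sqrt n/20$. Let $w=10^D$ and $R=\lfloor n/(D+1)\rfloor-1$, so that $R\ge128D$ and $R\ge n/(4D)$. Put
\[
B=w^R,\qquad x=Bw,\qquad x'=B\,0^{D+1}.
\]

Let $0\le i<D$ and $g=D-i$. In $B$, the context $0^i$ is followed by $R$ ones and $gR$ zeros. If it is a leaf, its loss is at least $R\log(1+g)$. Compare this with the subtree whose leaves are $10^i,\dots,10^{D-1},0^D$. That subtree has probability at least $2^{-2g}$ and loss $(g+1)\varphi(R)$. Hence
\[
\mu_B(0^i\text{ is a leaf})\le2^{5g\log R-R\log(1+g)}\le(1+g)^{-R/2}.
\]
The last step uses $g\le R/128$ and the fact that $g/\log(1+g)$ is increasing. Summing over $g$ shows that $0^D$ is a leaf with posterior probability at least $1-2^{1-R/2}$.

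In that case, each bit of the final $w$ joins a leaf holding exactly $R$ equal bits. Thus $Q(x)/Q(B)\ge1/4$. In $x'$, however, the last $D+1$ zeros all join the leaf $0^D$, which holds $R$ ones. By~\eqref{eq:kt},
\[
Q(x')/Q(B)\le2^{1-R/2}+(2D/R)^{D}\le2\,(2D/R)^D.
\]
Therefore $K(x')-K(x)\ge D\log(R/2D)-3$, which is $\Omega(D\log(2n/D^2))$.\hfill$\square$

\section{Periodic Examples}\label{app:periodic}

Let $D\ge\sqrt n/20$, fix $0<\delta\le1/2$, and let $4\le p\le\log^3n+3$. For a small absolute constant $\eta$, let $g$ be the largest even integer such that
\[
L:=pg\le\eta\sqrt{\frac{n\log n}{p+\log n}}.
\]
Put $u=0^{p-1}1$, and let $w$ be the concatenation of the \emph{blocks}
\[
11\,u^g\,0^h,\qquad h=1,\dots,p-2.
\]
Let $x$ be the first $n$ bits of $www\cdots$. Set $R=\lfloor n/|w|\rfloor$ and $D_0=\lceil Rp\log n\rceil$. Each of $g$, $L$, $|w|$, $R$ and $D_0$ is within a factor $\polylog n$ of $\sqrt n$.

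A flip is \emph{admissible of phase $a$}, where $1\le a\le p-2$, if it changes bit $a$ of one of the first $(1-\delta)g$ copies of $u$ in a complete block, at a position beyond $D_0$.

\begin{lemma}\label{lem:periodic}
Let $x'$ arise from $x$ by $k\ge1$ admissible flips of distinct phases, made in distinct blocks of one copy of $w$. For $n\ge n_0(\delta)$, we have $K(x')-K(x)\ge\delta kL/6$.
\end{lemma}

\begin{proof}
\emph{A tree that compresses $x$.} For $0\le t\le L+p-2$, let $z_t$ be $11$ followed by the first $t$ bits of $uuu\cdots$. Take the proper suffixes of these words as internal nodes. They are factors of $uuu\cdots$, so there are $O(pL)$ of them, and each $z_t$ is a leaf. The depth is at most $L+p\le D$.

The leaves $z_t$ with $t\le L$ receive only equal bits. Each of the other $p-2$ leaves $z_t$ receives at most $R+1$ ones and at most $(R+1)(p-1)$ zeros. The remaining positions are the first position of $x$ and the second position of each block. They hold ones and occupy at most $p$ further leaves. Hence
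\begin{equation}\label{eq:Kx}
K(x)=O(pL+L\log n+Rp\log p).
\end{equation}
Since $Rp\log n\ge n\log n/(2L)\ge L(p+\log n)/(2\eta^2)$, we can fix $\eta$ so that
\[
M:=K(x)+pL<\tfrac1{20}Rp\log n.
\]

\emph{Discarding trees.} Let $J$ be the interval from the first flip to $D_0$ positions after the last, and let $I$ be its complement. Call $T$ \emph{good} if all leaves of positions of $x$ have length at most $D_0$, and $\Lambda_T(x;I)\le M$.

The first condition fails with probability at most $n2^{-D_0}\le2^{-M}$. When it holds, the positions in $I$ have the same bits and leaves in $x$ and $x'$, so $\Lambda_T(x')\ge\Lambda_T(x;I)$. The trees that are not good therefore contribute at most $2^{1-M}$ to $Q(x')$. From now on, $T$ is good.

\emph{Good trees are deep.} Call $h$ \emph{open} if $s_h=u^{g/2}0^h$ is internal. If $h$ is not open, all positions with context $s_h$ share a leaf. The interval $J$ meets only $\polylog n$ copies of $w$. So $I$ contains at least $R/2$ ones with context $s_h$, each following a block that ends in $s_h$, and at least $Rg/4$ zeros with this context.

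These sets of positions are disjoint for different $h$. By~\eqref{eq:H}, each $h$ that is not open contributes at least $\frac R2\log\frac g2\ge\frac15R\log n$ to $\Lambda_T(x;I)$. Thus fewer than $p/4$ values of $h$ are not open, and at least $p/4$ are open.

\emph{The flips reach new leaves.} Take a flip of phase $a$, an open $h$, and an integer $1\le i\le\delta g-1$. The flipped bit is followed, within its block, by
\[
y=0^{p-1-a}\,1\,u^i\,0^h
\]
and by at least one more bit. The word $y$ is a suffix of $s_h$, so it is internal. The next position of $x'$ therefore has a leaf ending in $1y$.

The word $1y$ is not a context in $x$. Indeed, in $x$ a one that is followed by $u$ is preceded either by a one or by $p-1$ zeros, whereas $1\le p-1-a\le p-2$. Moreover, no word $1y$ is a suffix of another, since reading it backwards reveals $h$, $i$ and $a$. So $x'$ uses at least $k(p/4)(\delta g-2)$ leaves that $x$ does not use, and
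\begin{equation}\label{eq:fresh}
\Lambda_T(x')\ge\Lambda_T(x;I)+\delta kL/5.
\end{equation}

\emph{The interval $J$ is cheap in $x$.} Beyond position $D_0$, the bits and leaves of $x$ repeat with period $|w|$. Suppose a leaf has counts $(a_0,a_1)$ in $I$ and $(u_0,u_1)$ in $J$. Then $u_c\le\theta a_c$ for $c=0,1$, where $\theta=\polylog n/\sqrt n$.

By symmetry let $a_1\le a_0$, with $a_0\ge1$. By~\eqref{eq:kt}, adding the $u_0$ zeros costs at most $2\theta(a_1+1)$. Adding the $u_1$ ones then costs $O(\theta a_1\log n)$. Since $a_1+1\le f(a_0,a_1)$, summing over leaves gives
\[
\Lambda_T(x)-\Lambda_T(x;I)=O(\theta M\log n)\le\polylog n.
\]
Together with~\eqref{eq:fresh}, this yields
\[
Q(x')\le\bigl(2^{1-pL}+2^{-\delta kL/5+\polylog n}\bigr)Q(x).
\]
The lemma follows because $k\le p$.
\end{proof}

For $k\le\log^3n$, take $p=k+3$ and $\delta=1/2$. Then $kL$ has order $\min\{k\sqrt n,\sqrt{kn\log n}\}$. This proves the lower bound of Theorem~\ref{thm:many} in that range. The case $k=1$ completes the proof of Theorem~\ref{thm:one}.

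\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Take $k=1$, $\delta=\varepsilon/4$ and $p=\lceil4/\varepsilon\rceil$. Then $L=(\eta+o(1))\sqrt n$. The fraction of admissible positions is $(1-2/p)(1-\delta)-o(1)\ge1-\varepsilon$. Apply Lemma~\ref{lem:periodic} and~\eqref{eq:Kx}.
\end{proof}

\section{Examples with Keys and Check Digits}\label{app:keys}

It remains to prove the lower bound of Theorem~\ref{thm:many} for $k>\log^3n$.

\subsection{The General Construction}

Let $W$ be a power of two, let $A$, $m$ and $q$ be positive integers, and put $\lambda=\lceil\log(AW)\rceil$. Write $\langle i\rangle$ for the $\lambda$-digit binary expansion of $i$, with $0$ replaced by $01$ and $1$ by $11$. For $0\le c<q$, put $[c]=1^{c+1}\,0\,1^{q-c}$.

A \emph{block} is a word
\[
1\,\langle d\rangle\,[c]\,\langle\ell\rangle\;0^{W+a}.
\]
It has a \emph{key} $0\le d<W$, a \emph{check} $0\le c<q$, a \emph{label} $0\le\ell<A$ and a \emph{run value} $0\le a<W$. The part before the final run of zeros is its \emph{header}. Headers have equal length, begin and end with a one, and do not contain $00$. A concatenation of blocks can therefore be parsed uniquely backwards from any of its long zero runs. Changing a check flips two bits.

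Let $w$ be a concatenation of $S$ blocks, indexed cyclically by $\tau$. The \emph{window} of $\tau$ is the word from the start of the check of block $\tau-m+1$ to the end of the header of block $\tau$. It is immediately preceded by the key $d_{\tau-m+1}$. A \emph{trap} is a word obtained from a window of $w$ by increasing its first check. We require three properties.

\begin{itemize}
\item[(P1)] There are $Z$ distinct windows, each shared by $W$ blocks, so $S=ZW$. Among the blocks sharing a window, $a_\tau$ takes each value once, and so does $d_{\tau-m+1}$.
\item[(P2)] The first check of a window is determined by the rest of the window. The windows have $O(Zq)$ distinct suffixes in total.
\item[(P3)] By changing checks, at a cost of at most $k$ flips, $w$ can be turned into a word $w'$ that contains at least $Zq/100$ distinct traps as windows of blocks with $a_\tau\ge W/2$.
\end{itemize}

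In (P3) the traps must lie inside $w'$, without wrapping around.

\begin{lemma}\label{lem:keys}
Assume (P1)--(P3). For a sufficiently large absolute constant $C$, assume also that
\begin{gather*}
C\lambda^2\le q\le W,\qquad Cm\log n\le Zq,\\
CmW\le D,\qquad CSWq/\log W\le n.
\end{gather*}
Then $\Delta_D(n,k)\ge Sq/1000$.
\end{lemma}

\begin{proof}
We choose constants $C_1$, $C_2$ and $C$ in this order. Put $R_0=\lceil C_2q/\log W\rceil$. Blocks have length $O(W)$, so $w^{2R_0}$ has length at most $n$. Also $4\le R_0$ and $2R_0\le W^2$.

\emph{One more copy of $w$ is cheap.} A block contains $O(\lambda)$ changes of bit. The tree of depth one and~\eqref{eq:H} give $K(w^{2R_0})=O(R_0S\lambda^2)$. Hence some $R\in[R_0,2R_0)$ satisfies, with $B=w^R$,
\begin{equation}\label{eq:cheap}
K(Bw)-K(B)=O(S\lambda^2)\le Sq/1000.
\end{equation}
We will show that $K(Bw')-K(B)\ge Sq/500$.

\emph{Separating the positions of a run.} By~\eqref{eq:stirling} and superadditivity, $2^{-f_s}\le4n\,2^{-f_{0s}-f_{1s}}$ for any string of length at most $n$. Then~\eqref{eq:rec} gives
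\[
\tfrac12Q_{0s}Q_{1s}\le Q_s\le9n\,Q_{0s}Q_{1s}.
\]
Apply this to $s=0^i$ for $0\le i<2W$. Appending bits cannot increase any $Q_s$. With $v_a=10^{W+a}$, we obtain
\begin{equation}\label{eq:spine}
K(Bw')-K(B)\ge\sum_{a<W/2}\log\frac{Q_{v_a}(B)}{Q_{v_a}(Bw')}-O(W\log n).
\end{equation}
Fix $0\le a<W/2$ and put $t=W+a$. Each block with $a_\tau\ge a$ gives one position with context $v_a$, unless the string ends there. Its bit is one exactly when $a_\tau=a$.

\emph{A subtree that reads the keys.} For each window $z$, let $d(z)$ be the key that goes with $a_\tau=a$ in (P1). Take as internal nodes the proper suffixes of the words $\langle d(z)\rangle z0^t$ that end in $v_a$. By (P2) there are $O(Zq)$ of them, and their lengths are $O(mW)$.

Apart from the first $m-1$ blocks of $B$, the positions fall into at most $Z(2\lambda+1)$ leaves. Each of these receives at most $RW\le W^3$ equal bits. The exceptional blocks cost $O(m\log n)$. The loss is thus $O(Z\lambda^2+m\log n)$, and for an absolute $C_1$,
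\begin{equation}\label{eq:readkeys}
Q_{v_a}(B)\ge2^{-C_1Zq}.
\end{equation}

\emph{Subtrees that stop early.} In a subtree rooted at $v_a$, call a window $z$ \emph{closed} if a proper suffix of $z0^t$ is a leaf. The positions with context $z0^t$ then share a leaf. By (P1), they include at least $R-2$ ones and $(R-2)W/2$ zeros of $B$. If at least $Z/200$ windows are closed, the loss is at least
\[
\frac Z{200}(R-2)\log\frac W2\ge\frac{C_2Zq}{800}\ge(C_1+1)Zq,
\]
where the last step fixes $C_2$.

\emph{The other subtrees meet traps.} Each window gives fewer than $q$ traps. If fewer than $Z/200$ windows are closed, then at least $Zq/200$ of the traps in (P3) come from windows that are not closed.

Let $z'$ be such a trap, obtained from $z$, and let $y$ be their longest common suffix. Because the check was increased, $z'$ ends in $0y$, where the zero is that of its first check. The word $y0^t$ is internal. The run after the trap has length at least $3W/2$, so some position of $Bw'$ has a leaf ending in $0y0^t$.

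Any position with context $0y0^t$ follows the window $z'$, since a check contains only one zero. Different traps therefore give different leaves. By (P2), $B$ visits none of them. Appending $w'$ thus raises the loss by at least $Zq/200$.

Combining the two kinds of subtrees with~\eqref{eq:readkeys}, we find
\begin{align*}
Q_{v_a}(Bw')&\le2^{-(C_1+1)Zq}+2^{-Zq/200}Q_{v_a}(B)\\
&\le2^{1-Zq/200}Q_{v_a}(B).
\end{align*}
As $Zq\ge C\log n$, \eqref{eq:spine} gives $K(Bw')-K(B)\ge Sq/500$. Subtracting~\eqref{eq:cheap} proves the lemma.
\end{proof}

Below, $\eta$ again denotes a sufficiently small absolute constant, and $D\ge\sqrt n$.

\subsection{The Range $\log^3n<k\le n^{0.9}$}

Let $W$ be the largest power of two not exceeding $\eta\sqrt{n\log n/k}$. Put
\[
m=1,\qquad q=\min\{W,\lfloor k/2\rfloor\},\qquad A=\lfloor k/(2q)\rfloor,
\]
so that $k/4\le Aq\le k/2$. Let $w$ have one block for each pair $(\ell,a)$, with key $d=a$ and check $c=0$. The windows are the $Z=A$ words $[0]\langle\ell\rangle$, of length $O(q)$. Properties (P1) and (P2) are immediate.

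For each label, take $\lfloor q/2\rfloor$ of the blocks with $a\ge W/2$ and give them distinct nonzero checks. This creates $A\lfloor q/2\rfloor$ traps with at most $k$ flips, so (P3) holds.

Here $\lambda=O(\log n)$, $q=\Omega(\log^3n)$, $\log W=\Omega(\log n)$ and $W=o(\sqrt n)$. Also $SWq/\log W=O(\eta^2n)$. Lemma~\ref{lem:keys} applies and gives
\[
\Delta_D(n,k)\ge kW/4000=\Omega\bigl(\sqrt{kn\log n}\bigr).
\]

\subsection{The Range $k>n^{0.9}$}

We now arrange for one changed check to create up to $m$ traps. Let $q=W$, $m\ge2$, and let $A$ be odd. Take a cyclic de Bruijn sequence $(b_\tau)$ of order $2m-1$ over $\mathbb Z_W$, that is, one in which every word of length $2m-1$ occurs exactly once~\cite{debruijn}. Let $S=AW^{2m-1}$, and define
\begin{gather*}
c_\tau=b_\tau,\qquad a_\tau=b_{\tau-m+2}+\dots+b_{\tau+1}\bmod W,\\
d_\tau=a_{\tau-1},\qquad \ell_\tau=\tau\bmod A.
\end{gather*}

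\emph{Properties (P1) and (P2).} Without its first check, the window of $\tau$ records exactly $\ell_\tau$, the checks $c_{\tau-m+2},\dots,c_\tau$, and the run values $a_{\tau-m+1},\dots,a_{\tau-1}$. Solving for one $b$ at a time shows that these data correspond bijectively to $(\ell_\tau,b_{\tau-2m+3},\dots,b_\tau)$. In particular, they determine the first check $b_{\tau-m+1}$.

Since $A$ and $W$ are coprime, there are $Z=AW^{2m-2}$ windows, and each occurs $W$ times. Across these occurrences, $b_{\tau+1}$ takes each value once, and so does $b_{\tau-2m+2}$. The same is then true of $a_\tau$ and of $d_{\tau-m+1}=a_{\tau-m}$. This proves (P1).

For $i\le m-2$, there are $O(W)\cdot AW^{2i+2}$ suffixes of windows that start in block $\tau-i$. There are $O(WZ)$ that start in block $\tau-m+1$. The total is $O(ZW)$, which completes (P2).

\emph{Property (P3).} Describe a window by its last label, its $m$ checks and its $m-1$ run values. Of the $ZW$ possible tuples, the windows of $w$ are exactly the $Z$ whose checks sum to the last run value modulo $W$. Their first checks are equidistributed, so there are $Z(W-1)/2$ traps.

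Call a tuple \emph{bordered} if some nonempty proper prefix of its sequence of checks is also a suffix of that sequence. At most a fraction $\sum_{i\ge1}W^{-i}\le2/W$ of all tuples are bordered. Hence at least $Z(W-5)/2$ traps are unbordered.

Independently for each block, with probability $1/m$, replace its check by a uniformly random value. Fix an unbordered trap $z'$. For each $1\le i\le m$, exactly one window of $w$ differs from $z'$ only in the $i$th check. It belongs to $W/2$ blocks $\tau$ with $a_\tau\ge W/2$. For each of these $mW/2$ distinct blocks, consider the event that the $i$th check is the only one resampled in its window, and that the window becomes $z'$. The probabilities of these events sum to
\[
\nu=\tfrac12(1-1/m)^{m-1}\in\bigl[\tfrac1{2e},\tfrac14\bigr].
\]
Two of the events are independent if their windows share no block. Otherwise they are disjoint, because $z'$ is unbordered. So $z'$ appears with probability at least $\nu-\nu^2/2>1/7$.

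The expected number of distinct traps that appear is therefore at least $Z(W-5)/14$. By Markov's inequality, the outcomes with more than $100S/m$ resampled checks contribute at most $ZW/200$ to it. For large $W$, some outcome thus has at least $ZW/50$ traps and at most $200S/m$ flips. After discarding the $m-1$ windows that wrap around, (P3) holds provided that $200S/m\le k$.

\emph{Choice of parameters.} Suppose first that $k\le c_0n/\log n$, where the constant $c_0$ is small relative to $\eta$. Let $W$ be the largest power of two with
\[
\frac W{\log W}\le\eta\sqrt{\frac n{k\log n}}.
\]
The two sides agree within a factor $2$. The choice of $c_0$ makes $W$ as large as required, and $W\le n^{0.06}$.

Put $S_0=k\log n/(1000\log W)$, so that $n^{0.8}\le S_0\le n$. Let $m$ be maximal with $W^{2m-1}\le S_0$, and let $A$ be the largest odd integer not exceeding $S_0/W^{2m-1}$. Then $m\ge2$, $A<W^2$, and
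\[
S_0/3\le S\le S_0,\qquad \tfrac15\log n\le m\log W\le\log n.
\]
It follows that $200S/m\le k$, $\lambda\le3\log W$, $mW=o(\sqrt n)$ and $SW^2/\log W\le\eta^2n$. Lemma~\ref{lem:keys} applies and gives
\[
\Delta_D(n,k)\ge SW/1000=\Omega\bigl(\sqrt{kn\log n}\bigr).
\]

At $k=\lfloor c_0n/\log n\rfloor$ this bound is $\Omega(n)$, and monotonicity in $k$ covers all larger values. This completes the proof of Theorem~\ref{thm:many}.\hfill$\square$

\end{document}
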